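# A SHORT PROOF OF GLOBAL CONVERGENCE FOR RANDOMLY INITIALIZED BLIND DECONVOLUTION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper gives a short, self-contained proof of the theorem of Anonymous (2027) that Wirtinger flow solves blind deconvolution from a random start. In Stage I, a deterministic rescaling makes the iteration nearly linear on a fixed ball. Comparing two trajectories shows that the iterates leave this ball with high probability, and at the exit the recovery error is below one. In Stage II, a single descent inequality gives linear convergence. The proof uses no rebalancing, incoherence, leave-one-out sequences, or earlier local convergence theory. It also relaxes the sample size from $m\gtrsim K^3\log^{11}m$ to $m\gtrsim K^2\log^2m$, and the step size from $\eta\lesssim\log^{-5}m$ to $\eta\lesssim\log^{-1}m$.

## 1 INTRODUCTION

In blind deconvolution (BD), one observes

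$$y_j=b_j^{\mathsf H}h^\star x^{\star\mathsf H}a_j,\qquad 1\le j\le m,\tag{1}$$

and seeks $h^\star,x^\star\in\mathbb C^K$, where $K<m$. The vectors $a_j$ are independent with law $\mathcal{CN}(0,I_K)$. The $b_j^{\mathsf H}$ are the rows of the first $K$ columns of the unitary $m$-point Fourier matrix, so

$$\sum_j b_jb_j^{\mathsf H}=I_K,\qquad \|b_j\|^2=K/m.\tag{2}$$

Theorem 1 of Anonymous (2027) states that randomly initialized Wirtinger flow converges linearly after $\mathcal O(\eta^{-1}\log m)$ steps. We prove that theorem in full, quoting only Bernstein's inequality and a covering bound for the sphere.

### 1.1 RELATED WORKS

Ahmed et al. (2014) solved (1) by convex programming, and Ma et al. (2018) analyzed Wirtinger flow from a spectral initializer. Two analyses of a random start are closest to ours.

Anonymous (2027) rebalances the two vectors after each update and follows signal, mismatch and orthogonal energies through three time intervals. The argument then verifies incoherence conditions and invokes the local contraction lemma of Ma et al. (2018). We retain two of its ideas: a uniform restricted isometry property (RIP), and the observation that the mismatch between the two correlations with the truth contracts.

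Dong & Shi (2019) and Dong et al. (2018) study the same update for several sources. For one source, the latter states a guarantee from a Gaussian start with a constant step size and $m\gtrsim\mu^2K\log^{12}m$, where $\mu=\sqrt m\max_j|b_j^{\mathsf H}h^\star|/\|h^\star\|$. For small $\mu$, this depends on $K$ more favorably than our bound. The proof is much longer. It uses leave-one-out and random-sign sequences in the manner of Chen et al. (2019), and it imports a local convergence theorem.

Random starts have also been analyzed for alternating least squares (Lee & Stöger, 2022), for Riemannian gradient descent on population losses (Hou et al., 2020), and for scaled gradient descent in matrix factorization (Jia et al., 2023).

Several of our tools come from other settings. Jin et al. (2017) compared two trajectories to show that the region where perturbed gradient descent stalls is thin. We carry out that comparison with an invariant cone, as in classical stable manifold theory. Our rescaling is the one by which Li & Arora (2020) trade weight decay for exponentially growing step sizes. Stage II uses a gradient-dominance inequality in a preconditioned norm, as in Zhang et al. (2021). It rests on the fact, used by Wei et al. (2016), that the error normal to the low-rank manifold is of second order. The net argument for the RIP is standard (Candès & Plan, 2011), as is the comparison between factor and matrix distances (Tu et al., 2016).

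### 1.2 MAIN CONTRIBUTIONS

- We reduce Stage I to escape from one ball under a nearly linear iteration. The random phase of one initial correlation forces the escape, even when the initial signal is far smaller than the sampling error.
- We prove one descent inequality that applies from the exit onward. It replaces the later phases of signal growth and all of the local theory.
- We obtain the theorem under weaker hypotheses and with its stated failure probability, which is smaller than the one derived in the original proof (Remark 3).

## 2 WIRTINGER FLOW FROM A RANDOM START

As in Anonymous (2027), we normalize $\|h^\star\|=\|x^\star\|=1$. Here $\|\cdot\|$ is the Euclidean or spectral norm. Write $z=(h,x)$, $z^\star=(h^\star,x^\star)$ and $X^\star=h^\star x^{\star\mathsf H}$, and let

$$[\mathcal A(Z)]_j=b_j^{\mathsf H}Za_j,\qquad \mathcal E(Z)=\mathcal A^*\mathcal A(Z)-Z=\sum_j(b_j^{\mathsf H}Za_j)\,b_ja_j^{\mathsf H}-Z.$$

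The loss $f(z)=\|\mathcal A(hx^{\mathsf H})-y\|^2$ has Wirtinger gradients $\nabla_hf=Rx$ and $\nabla_xf=R^{\mathsf H}h$, where

$$\Delta=hx^{\mathsf H}-X^\star,\qquad R=\Delta+\mathcal E(\Delta).$$

The algorithm draws $h^0$ and $x^0$ uniformly from the complex unit sphere, independently of each other and of the $a_j$. With $R_t$ denoting $R$ at $z^t$, it iterates

$$h^{t+1}=h^t-\eta\frac{R_tx^t}{\|x^t\|^2},\qquad x^{t+1}=x^t-\eta\frac{R_t^{\mathsf H}h^t}{\|h^t\|^2}.\tag{3}$$

## 3 MAIN RESULT: GLOBAL LINEAR CONVERGENCE

The error is measured modulo the scaling ambiguity:

$$\operatorname{dist}(z,z^\star)^2=\min_{\alpha\in\mathbb C\setminus\{0\}}\ \|h/\bar\alpha-h^\star\|^2+\|\alpha x-x^\star\|^2.$$

**Theorem 1** (stated in Anonymous, 2027). *For some numerical constants $c,C,C_0>0$, let $m\ge CK^3\log^{11}m$, $0<\eta\le c/\log^5m$ and $\gamma=c/(\sqrt K\log^{3/2}m)$. Outside an event of probability $\mathcal O(m^{-10}+me^{-cK})$, some index $T_\gamma\le C_0\eta^{-1}\log m$ satisfies*

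$$\operatorname{dist}(z^t,z^\star)\le C_0\gamma\,(1-\eta/16)^{t-T_\gamma}\qquad(t\ge T_\gamma),$$

$$c\log^{-2}m\le\|h^t\|\|x^t\|\le C\qquad(0\le t\le T_\gamma).$$

We derive it from a stronger statement.

**Theorem 2.** *For some numerical constants $0<c\le1$ and $C\ge2$, let $m\ge CK^2\log^2m$ and $0<\eta\le c/\log m$. With probability at least $1-m^{-10}-8e^{-cK}$, for all $t\ge0$,*

$$\operatorname{dist}(z^t,z^\star)\le C\log m\,(1-\eta/4)^t,\qquad \frac{c}{\log m}\le\|h^t\|\|x^t\|\le2.\tag{4}$$

Appendices A–D prove Theorem 2, using the identities of Section 4. Throughout, $L=\log m$. For large $C$, either sample-size condition forces $m\ge3$, so $L\ge1$.

*Proof of Theorem 1.* Its hypotheses imply those of Theorem 2. Set $T_\gamma=\lceil4\eta^{-1}\log(CL/\gamma)\rceil$. Since $CL/\gamma\le(C/c)m^3$, we have $T_\gamma\le C_0\eta^{-1}L$ for a numerical $C_0\ge1$. Also $CL(1-\eta/4)^{T_\gamma}\le\gamma$, so both conclusions follow from (4). □

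**Remark 3** (Failure probability). The original proof requires an initial signal of size at least $c/\sqrt{K\log K}$, which then dominates the sampling error. Its Lemma 12 and Appendix E therefore carry a failure term $C/\log K$, which is not $\mathcal O(m^{-10}+me^{-cK})$ when $m$ is polynomial in $K$. Our argument needs no such lower bound, and this term does not arise.

## 4 WHY A RANDOM PHASE SUFFICES

For any pair $w=(u,v)\in\mathbb C^K\times\mathbb C^K$, define its correlations and orthogonal part by

$$p=h^{\star\mathsf H}u,\qquad q=x^{\star\mathsf H}v,\qquad w_\perp=(u-ph^\star,\ v-qx^\star).$$

Its squared recovery error is

$$F(w):=\|uv^{\mathsf H}-X^\star\|_{\rm F}^2=1+\|u\|^2\|v\|^2-2\operatorname{Re}(p\bar q).\tag{5}$$

### 4.1 STAGE I: ESCAPE FROM A BALL

Substituting $R$ into (3) gives $h^+=(1-\eta)h+\eta(X^\star-\mathcal E(\Delta))x/\|x\|^2$, and similarly for $x^+$. To remove the factor $1-\eta$, put

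$$w^t=(u^t,v^t)=(1-\eta)^{-t}z^t,\qquad \beta_t=(1-\eta)^{2t},\qquad \tau_t=\frac{\eta}{(1-\eta)\beta_t}.$$

We write $p_t,q_t$ for the correlations of $w^t$. The iteration (3) is then exactly

$$w^{t+1}=w^t+\tau_t\big(Jw^t+N_t(w^t)\big),\tag{6}$$

where $Jw=(qh^\star,px^\star)$ and, with $E=\mathcal E(\beta_tuv^{\mathsf H}-X^\star)$,

$$N_t(w)=\Big(q(\|v\|^{-2}-1)h^\star,\ p(\|u\|^{-2}-1)x^\star\Big)-\Big(\frac{Ev}{\|v\|^2},\ \frac{E^{\mathsf H}u}{\|u\|^2}\Big).\tag{7}$$

Neither $\tau_t$ nor the map $N_t$ depends on the initial point. The linear map $J$ is Hermitian. It has the simple eigenvalue $1$, with unit eigenvector $\psi=z^\star/\sqrt2$, and its other eigenvalues lie in $\{0,-1\}$.

On a small ball around $z^0_\perp$, the map $N_t$ has a small Lipschitz constant. Two starts that differ only in the phase of $p_0$ therefore separate along $\psi$, and only a tiny arc of phases can stay in the ball for long. An iterate that leaves does so essentially along $\psi$, and (5) then gives $F(z^t)<1$.

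### 4.2 STAGE II: ONE DESCENT INEQUALITY

Once $F$ is below one by a small margin, every step satisfies

$$F^+\le F-\eta F(1-F).\tag{8}$$

Equivalently, $1-F^+\ge(1-F)(1+\eta F)$. Dividing the two inequalities gives

$$\frac{F^+}{1-F^+}\le\Big(1-\frac{\eta}{1+\eta F}\Big)\frac{F}{1-F}\le\Big(1-\frac\eta2\Big)\frac F{1-F}.\tag{9}$$

Thus $F/(1-F)$ contracts at a fixed rate from the moment of exit, well before the iterate is close to the truth.

## 5 CONCLUSION AND LIMITATIONS

Global convergence follows from an escape estimate and a descent inequality, and the sensing model enters only through Lemma 4. Our sample size remains quadratic in $K$ because that lemma is uniform over all directions. We have made no attempt to optimize the numerical constants, which are very conservative. Noise and the demixing extension of Anonymous (2027) are not treated here.

## A UNIFORM CONTROL OF THE SENSING MAP

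We quote two facts from Vershynin (2018, Theorem 2.8.1 and Corollary 4.2.13). First, independent centered real sub-exponential variables $Y_j$ satisfy Bernstein's inequality: for a numerical $c>0$ and all $s\ge0$,

$$\mathbb P\Big(\Big|\sum_jY_j\Big|\ge s\Big)\le2\exp\Big(-c\min\Big\{\frac{s^2}{\sum_j\|Y_j\|_{\psi_1}^2},\ \frac{s}{\max_j\|Y_j\|_{\psi_1}}\Big\}\Big).$$

Second, the unit sphere of $\mathbb R^n$ has a $1/8$-net with at most $17^n$ points.

**Lemma 4.** *There is a numerical $C_1$ such that, if $0<\delta\le1$ and $m\ge C_1\delta^{-2}K^2$, then with probability at least $1-4e^{-K}$,*

$$\|\mathcal E(Z)\|\le\delta\|Z\|_{\rm F}\qquad\text{whenever }\operatorname{rank}Z\le2.\tag{10}$$

*Proof.* For unit vectors $u,v,u',v'$, the first identity in (2) gives

$$\Phi:=u'^{\mathsf H}\mathcal E(uv^{\mathsf H})v'=\sum_j\omega_j\big[(v^{\mathsf H}a_j)(a_j^{\mathsf H}v')-v^{\mathsf H}v'\big],\qquad\omega_j=(u'^{\mathsf H}b_j)(b_j^{\mathsf H}u).$$

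The brackets are independent. Each is a centered product of two standard complex Gaussians, so its $\psi_1$-norm is $\mathcal O(1)$. By (2) and Cauchy–Schwarz, $|\omega_j|\le K/m$ and $\sum_j|\omega_j|\le1$, whence $\sum_j|\omega_j|^2\le K/m$. Bernstein's inequality for the real and imaginary parts yields $\mathbb P(|\Phi|>\delta/4)\le4e^{-c\delta^2m/K}$.

Take a union bound over the at most $17^{8K}$ quadruples from a $1/8$-net. For large $C_1$, all of them satisfy $|\Phi|\le\delta/4$ with probability at least $1-4e^{-K}$. Let $M$ be the maximum of $|\Phi|$ over all unit quadruples. Moving the four arguments to the net one at a time gives $M\le\delta/4+4M/8$, so $M\le\delta/2$. If $Z$ has rank at most two, with singular values $\sigma_1,\sigma_2$, then $\|\mathcal E(Z)\|\le(\sigma_1+\sigma_2)M\le\delta\|Z\|_{\rm F}$. □

## B RESCALED STAGE-I DYNAMICS

Let $\epsilon>0$ be a sufficiently small numerical constant. From here on, constants in $\mathcal O(\cdot)$ are absolute and do not depend on $\epsilon$. Set

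$$\epsilon_0=\exp(-\epsilon^{-3}),\qquad\delta=\epsilon_0/L.$$

In Appendices B and C, we assume $\eta\le\delta$ and fix sensing vectors satisfying (10).

Let $\Theta_t=\sum_{k<t}\tau_k$. Since $\beta_{t+1}^{-1}-\beta_t^{-1}=\frac{2-\eta}{1-\eta}\tau_t$,

$$1+2\Theta_t\le\beta_t^{-1}\le1+3\Theta_t.\tag{11}$$

Let $T$ be the first index with $\Theta_T\ge64L$. For $t<T$, (11) gives $\tau_t\le2\eta(1+192L)\le1$. Consequently,

$$\tau_t\le1\ \ (t<T),\qquad\Theta_T\le65L,\qquad\beta_t\ge\frac1{200L}\ \ (t\le T).\tag{12}$$

Consider an initial pair of unit vectors with

$$\|z^0-z^0_\perp\|^2=|p_0|^2+|q_0|^2\le\epsilon_0^2,\tag{13}$$

and let $\mathcal B=\{w:\|w-z^0_\perp\|\le\epsilon\}$. We first bound the nonlinear term on this ball.

**Lemma 5.** *Under (13), each $N_t$ is $\frac14$-Lipschitz on $\mathcal B$, and for $w\in\mathcal B$,*

$$\|N_t(w)\|=\mathcal O\big(\epsilon\|w-z^0_\perp\|+\delta\big)=\mathcal O(\epsilon^2),\qquad\|N_t(w)_\perp\|=\mathcal O(\delta).$$

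*Proof.* On $\mathcal B$ we have $|p|,|q|\le\|w-z_\perp^0\|\le\epsilon$ and $\|u\|,\|v\|\in[1-2\epsilon,1+2\epsilon]$. Thus $p$, $q$, $\|u\|^{-2}-1$ and $\|v\|^{-2}-1$ have size $\mathcal O(\epsilon)$ and are $\mathcal O(1)$-Lipschitz. The first term of (7) therefore has size $\mathcal O(\epsilon\|w-z^0_\perp\|)$ and is $\mathcal O(\epsilon)$-Lipschitz. Its orthogonal part is zero.

Both $\beta_tuv^{\mathsf H}-X^\star$ and $uv^{\mathsf H}-u'v'^{\mathsf H}$ have rank at most two. By (10), $E$ has spectral norm $\mathcal O(\delta)$ and is $\mathcal O(\delta)$-Lipschitz in $w$. The vectors $u/\|u\|^2$ and $v/\|v\|^2$ have size $\mathcal O(1)$ and are $\mathcal O(1)$-Lipschitz. Hence the second term of (7) has size and Lipschitz constant $\mathcal O(\delta)$. For small $\epsilon$, the two Lipschitz constants sum to at most $1/4$. □

Leaving the ball is enough to bring the recovery error below one.

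**Lemma 6.** *Assume (13), and suppose $w^t$ first leaves $\mathcal B$ at a time $t_1\le T$. Then*

$$F(z^{t_1})\le1-\frac{\epsilon^2}{400L},\qquad\frac1{400L}\le\|h^t\|\|x^t\|\le2\quad(t\le t_1).$$

*Proof. Step 1: the exit is late.* Let $r_t=\|w^t-z_\perp^0\|$. Since $\|Jw^t\|\le r_t$, (6) and Lemma 5 give

$$r_{t+1}\le(1+2\tau_t)r_t+\mathcal O(\delta\tau_t),\qquad t<t_1.\tag{14}$$

In particular $r_{t_1}=\mathcal O(\epsilon)$, so $\|u^t\|\|v^t\|=1+\mathcal O(\epsilon)$ for all $t\le t_1$. The norm bounds now follow from $\|h^t\|\|x^t\|=\beta_t\|u^t\|\|v^t\|$ and (12).

Iterating (14), with $r_0\le\epsilon_0$ and $\delta\Theta_T\le65\epsilon_0$, gives $\epsilon<r_{t_1}=\mathcal O(\epsilon_0e^{2\Theta_{t_1}})$. By the choice of $\epsilon_0$, this forces $2\Theta_{t_1}\ge\epsilon^{-3}/2$. Hence $\beta_{t_1}\le2\epsilon^3$ by (11).

*Step 2: the exit is along the signal.* Because $(Jw)_\perp=0$, Lemma 5 gives

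$$\|w_\perp^{t_1}-z_\perp^0\|=\mathcal O(\delta\Theta_T)=\mathcal O(\epsilon^2).$$

For $t<t_1$, the mismatch $d_t=p_t-q_t$ satisfies $d_{t+1}=(1-\tau_t)d_t+\tau_t\,\mathcal O(\epsilon^2)$. This is a convex combination and $|d_0|\le2\epsilon_0$, so $|d_{t_1}|=\mathcal O(\epsilon^2)$. At time $t_1$, with indices suppressed, we obtain

$$2\operatorname{Re}(p\bar q)=|p|^2+|q|^2-|d|^2=r^2-\|w_\perp-z_\perp^0\|^2-|d|^2\ge\epsilon^2-\mathcal O(\epsilon^4).$$

Now apply (5) to $z^{t_1}=\sqrt\beta\,w$. Step 1 and (12) give

$$1-F(z^{t_1})=\beta\big(2\operatorname{Re}(p\bar q)-\beta\|u\|^2\|v\|^2\big)\ge\beta\big(\epsilon^2-\mathcal O(\epsilon^3)\big)\ge\frac{\epsilon^2}{400L}.\qquad\square$$

## C RANDOM INITIALIZATION AND THE END OF STAGE I

Call an initial point *trapped* if it satisfies (13) and $w^t\in\mathcal B$ for all $t\le T$. We show that trapped points are rare.

**Lemma 7.** *With probability at least $1-m^{-10}-4e^{-\epsilon_0^2K/2}$, the initial point satisfies (13) and is not trapped.*

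*Proof. Step 1: two trapped points are close.* Take two trapped points with the same $z^0_\perp$ and $q_0$, and with first correlations $p_0$ and $p_0'$. They share the ball $\mathcal B$. Let $\xi_t$ be the difference of their rescaled trajectories, and put

$$A_t=|\psi^{\mathsf H}\xi_t|,\qquad B_t=\|\xi_t-\psi\psi^{\mathsf H}\xi_t\|.$$

Since $\xi_0=((p_0-p_0')h^\star,0)$, we have $A_0=B_0=|p_0-p_0'|/\sqrt2$.

Suppose $t<T$ and $B_t\le A_t$. By (6) and Lemma 5, $\xi_{t+1}$ differs from $(I+\tau_tJ)\xi_t$ by at most $\tau_t\|\xi_t\|/4\le\tau_tA_t/2$. The map $I+\tau_tJ$ multiplies $\psi$ by $1+\tau_t$. It preserves $\psi^\perp$ and has norm at most one there. Therefore

$$A_{t+1}\ge(1+\tau_t/2)A_t\ge B_t+\tau_tA_t/2\ge B_{t+1}.$$

By induction this holds for all $t<T$. Since $1+\tau/2\ge e^{\tau/4}$ on $[0,1]$,

$$2\epsilon\ge A_T\ge e^{\Theta_T/4}A_0\ge m^{16}A_0.$$

Thus $|p_0-p_0'|\le m^{-16}$.

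*Step 2: averaging over the phase.* For a uniform unit vector, $\mathbb P(|p_0|>s)=(1-s^2)^{K-1}$ when $0\le s<1$, and $q_0$ has the same law. Hence (13) fails with probability at most $2(1-\epsilon_0^2/2)^{K-1}\le4e^{-\epsilon_0^2K/2}$. Also $\mathbb P(|p_0|\le m^{-6})\le Km^{-12}\le m^{-10}/2$.

Condition on $z^0_\perp$ and $q_0$. Then $|p_0|$ is fixed, and $p_0$ is uniform on a circle by unitary invariance. By Step 1, the trapped values lie within distance $m^{-16}$ of any one of them. A chord subtending an angle $\theta\le\pi$ has length at least $2|p_0|\theta/\pi$, so these values occupy a fraction at most $m^{-16}/(2|p_0|)$ of the circle. This is at most $m^{-10}/2$ when $|p_0|>m^{-6}$. Adding the three failure probabilities proves the lemma. □

## D STAGE II: LINEAR CONVERGENCE

We now prove the descent inequality of Section 4.2.

**Lemma 8.** *Assume (10). Let $F=F(z)<1$ and $\max\{\eta,\delta^2\}\le(1-F)/100$. Then $\rho=\|h\|\|x\|$ lies in $[(1-F)/2,\,2]$, and one step of (3) satisfies (8).*

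*Proof.* The triangle inequality gives $|\rho-1|\le\sqrt F$. Since $1-\sqrt F\ge(1-F)/2$, the bounds on $\rho$ follow. Put

$$\hat h=h/\|h\|,\qquad\hat x=x/\|x\|,\qquad g=\big(\|\Delta\hat x\|^2+\|\Delta^{\mathsf H}\hat h\|^2\big)^{1/2}\le\sqrt2.$$

*Step 1: gradient dominance.* Let $P=I-\hat h\hat h^{\mathsf H}$ and $Q=I-\hat x\hat x^{\mathsf H}$. Then $P\Delta=-PX^\star$ and $\Delta Q=-X^\star Q$, so

$$\|P\Delta Q\|_{\rm F}=\|Ph^\star\|\|Qx^\star\|=\|P\Delta\|_{\rm F}\|\Delta Q\|_{\rm F}\le F.$$

By orthogonality, $F=\|\Delta^{\mathsf H}\hat h\|^2+\|P\Delta\hat x\|^2+\|P\Delta Q\|_{\rm F}^2\le g^2+F^2$. Together with (10), this gives

$$g^2\ge F(1-F),\qquad\|R-\Delta\|\le\delta\sqrt F\le g/10.\tag{15}$$

*Step 2: descent.* Multiplying out (3) gives

$$\Delta^+=\Delta-\eta G+\frac{\eta^2}\rho R\hat x\hat h^{\mathsf H}R,\qquad G=R\hat x\hat x^{\mathsf H}+\hat h\hat h^{\mathsf H}R.\tag{16}$$

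From (15) and $\|\Delta\hat x\|+\|\Delta^{\mathsf H}\hat h\|\le\sqrt2g$,

$$\operatorname{Re}\langle\Delta,G\rangle_{\rm F}\ge g^2-\tfrac{\sqrt2}{10}g^2\ge\tfrac45g^2,\qquad\|G\|_{\rm F}\le\|R\hat x\|+\|R^{\mathsf H}\hat h\|\le2g.$$

Hence

$$\|\Delta-\eta G\|_{\rm F}^2\le F-\tfrac85\eta g^2+4\eta^2g^2\le F-\tfrac32\eta g^2.$$

Since $\|R\hat x\|\|R^{\mathsf H}\hat h\|\le g^2$ and $\eta/\rho\le1/50$, the last term of $\Delta^+$ in (16) has Frobenius norm at most $\eta g^2/50$. Using $(a+b)^2\le a^2+3b$ for $a,b\in[0,1]$, we conclude that

$$F^+\le F-\tfrac32\eta g^2+\tfrac3{50}\eta g^2\le F-\eta F(1-F).\qquad\square$$

The recovery error also controls the quotient distance.

**Lemma 9.** *If $h,x\ne0$, then $\operatorname{dist}(z,z^\star)^2\le4F(z)$.*

*Proof.* Both sides are invariant under $(h,x)\mapsto(h/\bar\alpha,\alpha x)$. Choose the modulus of $\alpha$ so that $\|h\|^2=\|x\|^2=\rho$, and its phase so that $s=p+q\ge0$. Then

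$$\operatorname{dist}(z,z^\star)^2\le\|z-z^\star\|^2=2(\rho+1-s)\le2\big((\rho+1)^2-s^2\big),$$

because $\rho+1+s\ge1$. Now use $(\rho+1)^2\le2\rho^2+2$, $s^2\ge4\operatorname{Re}(p\bar q)$ and (5). □

*Proof of Theorem 2.* Fix $\epsilon$ as in Appendix B, and take $c=\epsilon_0^2/2$ and $C\ge\max\{C_1\epsilon_0^{-2},600/\epsilon\}$. Then $\eta\le\delta$, and Lemma 4 applies with $\delta=\epsilon_0/L$. Since the initial point is independent of the sensing vectors, Lemmas 4 and 7 show that (10) and the hypotheses of Lemma 6 hold with probability at least $1-m^{-10}-8e^{-cK}$. We work on this event.

Write $F_t=F(z^t)$ and $\sigma=\epsilon^2/(400L)$. Lemma 6 gives $1-F_{t_1}\ge\sigma$, and for small $\epsilon$ we have $\max\{\eta,\delta^2\}\le\epsilon_0/L\le\sigma/100$. By (8), $F_t$ cannot increase, so Lemma 8 applies at every $t\ge t_1$. Lemmas 6 and 8 together give

$$c/L\le\sigma/2\le\|h^t\|\|x^t\|\le2\qquad(t\ge0).$$

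In particular, all iterates are well defined.

By (9), $F_t\le\sigma^{-1}(1-\eta/2)^{t-t_1}$ for $t\ge t_1$. The same bound holds for $t<t_1$, since then $F_t\le(2+1)^2\le\sigma^{-1}$. Moreover, $(1-\eta/2)^{-t_1}\le\beta_{t_1}^{-1}\le200L$ by (12). Lemma 9 now gives, for every $t\ge0$,

$$\operatorname{dist}(z^t,z^\star)\le2\sqrt{200L/\sigma}\,(1-\eta/2)^{t/2}\le\frac{600}{\epsilon}L\,(1-\eta/4)^t.$$

This proves (4). □
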